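# On weighted error bounds for lower semicontinuous functions in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous function on a reflexive Banach space and let $S=\{f\le0\}$. Suppose that outside $S$ the slope of $f$ is at least $w$, where $w$ is positive, lower semicontinuous and locally bounded, and defines a complete weighted length metric. We prove that $f_+$ dominates the weighted distance to $S$. This bound is attained for every such $w$. At any point the slope estimate may be replaced by a weighted form of the descent condition of Wu and Ye, and on an arbitrary purely unrectifiable set it may be replaced by mere positivity of the slope. No compactness or separability is assumed. The theorem fails in every nonreflexive Banach space, so it characterizes reflexivity.

**Key words.** error bound – slope – weighted distance – purely unrectifiable set – reflexive Banach space

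*Mathematics Subject Classification:* 49J52, 90C26, 46B10

## 1. Introduction

Let $X$ be a real Banach space and $f:X\to(-\infty,+\infty]$ a proper lower semicontinuous (l.s.c.) function. Put $S:=\{x:f(x)\le0\}$ and $f(x)_+:=\max\{f(x),0\}$. We write $d_S$ for the distance to $S$, with $d_\emptyset=+\infty$, and $B(x,r)$ for an open ball. The *slope* of $f$ at $x\in\operatorname{dom}f$ is
$$|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{[f(x)-f(y)]_+}{\|x-y\|}.$$

Extending work of Ng and Zheng [14], Wu and Ye [17, Theorem 3] proved the following in every complete metric space. Let $0<\epsilon\le+\infty$ and suppose that $f^{-1}(-\infty,\epsilon)\neq\emptyset$. If each $x\in f^{-1}(0,\epsilon)$ admits $x'\in f^{-1}[0,\epsilon)$ with
$$0<d(x,x')\le\mu[f(x)-f(x')],\tag{1}$$
then $S\ne\emptyset$ and $d_S\le\mu f_+$ on $f^{-1}(-\infty,\epsilon)$. They deduced a criterion in terms of the lower Dini derivative [17, Theorem 4]. Later criteria use the slope or its nonlocal version; see Azé and Corvellec [3], Kruger [11], Cuong and Kruger [6] and Han [9]. The nonlocal criteria are also necessary for the linear estimate. What can still be improved is the local information from which a bound is deduced, and the bound itself. The criteria just cited demand a fixed rate of descent at every point of the region concerned.

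The purpose of this paper is to find the best error bound when the rate of descent varies discontinuously and is not quantified at all on an exceptional set.

For a Lipschitz curve $\gamma$, let $|\gamma'|(s):=\lim_{t\to s}\|\gamma(t)-\gamma(s)\|/|t-s|$, which exists almost everywhere. A *weight* is a Borel function $w:X\to(0,+\infty)$, locally bounded above and locally bounded away from zero, for which the metric
$$d_w(x,y):=\inf\Big\{\int_0^1w(\gamma(s))|\gamma'|(s)\,ds:\ \gamma\text{ Lipschitz},\ \gamma(0)=x,\ \gamma(1)=y\Big\}$$
is complete. For example, every Borel function lying between two positive constants is a weight.

A *curve fragment* is a bi-Lipschitz image of a compact subset of $\mathbb R$ of positive measure. A set is *purely unrectifiable* if it contains no curve fragment (see [2, Corollary 1.12]). Such sets can be large. If $D\subset\mathbb R$ is a dense $G_\delta$ null set, then $D^n$ is purely unrectifiable and residual in $\mathbb R^n$.

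Our main result, Theorem 1, gives $d_w(x,S)\le f(x)_+$ when $X$ is reflexive and $w$ is an l.s.c. weight. It requires that each point of $f^{-1}(0,\epsilon)$ satisfy a weighted form of (1), or satisfy $|\nabla f|\ge w$, or have positive slope and belong to a fixed purely unrectifiable set. Theorem 2 allows a slower uniform rate of descent on an arbitrary Borel set. Unlike the theorem of Wu and Ye, these results need reflexivity, and Theorem 3 shows that this is unavoidable.

Some special cases can be reached by known methods. For continuous $w$, the slope with respect to $d_w$ is $|\nabla f|/w$, and Ekeland's principle applies directly. This is the change of metric found in Corvellec and Motreanu [5] and in the theory of metric eikonal equations [12]. In $\mathbb R^n$, l.s.c. weights occur in Newcomb and Su [13], and descent curves are constructed under compactness by Drusvyatskiy, Ioffe and Lewis [7]. The idea that first-order conditions do not see purely unrectifiable sets comes from Bate [4] and Aliaga, Gartland, Petitjean and Procházka [2], who construct flat Lipschitz functions on compact sets; see also [15]. Here compactness is replaced by a construction of curves from minimal sets of velocities, given in Section 2.

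## 2. Curves in closed sets

We use Ekeland's principle [8] in the following form. If $F$ is l.s.c. and bounded below on a complete metric space, $\kappa>0$ and $F(x)<+\infty$, then there is $y$ such that $F(y)+\kappa d(x,y)\le F(x)$ and $F(y)<F(z)+\kappa d(y,z)$ for all $z\ne y$.

We also use two results of Troyanski [16]. A reflexive space has an equivalent norm that is Fréchet differentiable away from $0$. Each of its nonempty closed bounded convex subsets is the closed convex hull of its strongly exposed points.

In this section $Z$ is a reflexive Banach space and products carry the maximum norm. For $A\subset Z\times[a,b]$ we write $A(t):=\{z:(z,t)\in A\}$. The first lemma is standard.

**Lemma 1.** *Let $A\subset Z\times[a,b]$ be closed and $L>0$. Suppose that for each $(z,t)\in A$ with $t<b$ there are $(z',t')\in A$ with $t'>t$ arbitrarily close to $t$ and $\|z'-z\|\le L(t'-t)$. Then for each $(z,t)\in A$ and $s\in(t,b]$ there is $z'\in A(s)$ with $\|z'-z\|\le L(s-t)$.*

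*Proof.* Apply Ekeland's principle with $\kappa=1$ to the function $(y,u)\mapsto-u$ on $A\cap(Z\times[a,s])$, with the metric $\max\{\|y-y'\|/L,|u-u'|\}$, starting from $(z,t)$. The resulting point $(z',t')$ satisfies $\|z'-z\|\le L(t'-t)$. Its strict minimality and the hypothesis force $t'=s$. □

Let $A\subset Z\times[a,b]$ be closed, with $A(a)\ne\emptyset$. A nonempty closed bounded convex set $C\subset Z$ is *admissible* for $A$ if
$$\operatorname{dist}\big(z+(s-t)C,\ A(s)\big)=0\qquad\text{whenever }a\le t<s\le b,\ z\in A(t).\tag{2}$$
Since $hC+h'C=(h+h')C$ for $h,h'\ge0$, it suffices to check (2) for $s-t$ below any fixed positive number. We call $A$ a *tube* on $[a,b]$ if the closed unit ball is admissible, that is, if always $\operatorname{dist}(z,A(s))\le s-t$.

The next proof uses the extremal aiming device of Krasovskii and Subbotin [10].

**Lemma 2.** *Every admissible set contains a minimal admissible set.*

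*Proof.* By Zorn's lemma, it suffices to show that the intersection $C$ of a chain $(C_i)$ of admissible subsets of a given admissible set is admissible. By weak compactness, $C\ne\emptyset$. Condition (2) is unaffected by renorming, so assume that the norm is Fréchet differentiable away from $0$.

Fix $(z_0,t_0)\in A$ with $t_0<b$, and $\kappa>0$. Consider the closed set
$$H:=\{(z,y,t):\ (z,t)\in A,\ t\ge t_0,\ y\in z_0+(t-t_0)C,\ \|z-y\|\le\kappa(1+t-t_0)\}.$$
Let $(z,y,t)\in H$ with $t<b$. If $z=y$, take any $c\in C$ and any index $i$. Otherwise let $\zeta$ be the derivative of the norm at $z-y$, and let $c$ maximize $\zeta$ over $C$. The weakly compact sets $\{v\in C_i:\zeta(v-c)\ge\kappa/2\}$ form a chain with empty intersection. Hence we can choose $i$ such that $\zeta(v-c)<\kappa/2$ on $C_i$.

For small $h>0$, choose $v\in C_i$ and $z'\in A(t+h)$ with $\|z'-z-hv\|\le h^2$, and put $y':=y+hc$. If $z=y$, then $\|z'-y'\|=O(h)$. If $z\ne y$, then
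$$\|z'-y'\|\le\|z-y\|+h\zeta(v-c)+o(h)\le\|z-y\|+\kappa h$$
for small $h$, because the remainder is uniform in $v$. In both cases $(z',y',t+h)\in H$ for small $h$.

Thus Lemma 1 applies to $H$, with $L$ depending only on a common bound for the $C_i$. Starting from $(z_0,z_0,t_0)$, we obtain $H(s)\neq\emptyset$ for each $s\in(t_0,b]$. Therefore
$$\operatorname{dist}(z_0+(s-t_0)C,A(s))\le\kappa(1+b-a),$$
and $\kappa$ is arbitrary. □

Let $A$ be a tube and $\theta>0$. An ordered pair $((z,t),(z',s))$ is a *$\theta$-link in $A$* if $0<s-t<\theta$ and there is a tube $R\subset A$ on $[t,s]$ with
$$z\in R(t),\qquad z'\in R(s),\qquad\operatorname{diam}R(s)\le\theta(s-t).$$
The distance between the two points then lies between the *duration* $s-t$ and $(1+\theta)(s-t)$.

A *$\theta$-chain in $A$* is a finite sequence of points of $Z\times\mathbb R$ in which some consecutive pairs are marked as $\theta$-links in $A$. The other consecutive pairs are arbitrary and are called *jumps*. The *defect* of the chain is the total length of its jumps.

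**Lemma 3.** *Let $A$ be a tube on $[a,b]$, $z_0\in A(a)$ and $\theta>0$. There are $\theta$-chains in $A$ from $(z_0,a)$ to $A(b)\times\{b\}$ with arbitrarily small defect.*

*Proof.* For $p\in Z\times\mathbb R$, let $e(p)$ be the infimum of the defects of $\theta$-chains from $p$ to $A(b)\times\{b\}$. Then $e$ is nonnegative and $1$-Lipschitz, it vanishes on $A(b)\times\{b\}$, and
$$e(p)\le e(q)\quad\text{for each $\theta$-link }(p,q).\tag{3}$$
The unit ball of $Z\times\mathbb R$ is admissible for the closed set
$$\hat A:=\{((z,e(z,t)),t):(z,t)\in A\}.$$
By Lemma 2, it contains a minimal admissible set $C$. We claim that $C\subset Z\times[0,+\infty)$.

Otherwise $C$ has a strongly exposed point $(v_0,m_0)$ with $m_0<0$. Fix $0<\omega<\min\{\theta/4,|m_0|/2\}$. There is an open half-space $W$ containing $(v_0,m_0)$ such that $C\cap W$ lies within $\omega$ of that point. The set $C':=C\setminus W$ is empty or is not admissible. Hence there are $t<s$ with $s-t<\theta$, a point $\hat z=(z,e(z,t))\in\hat A(t)$ and $\kappa\in(0,\omega)$ such that
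$$\operatorname{dist}(\hat z+(s-t)C',\hat A(s))>\kappa(s-t).\tag{4}$$
Put
$$\hat R:=\{(\hat y,u)\in\hat A:\ t\le u\le s,\ \operatorname{dist}(\hat y-\hat z,(u-t)C)\le\kappa(u-t)\}.$$
This set is closed and contains $(\hat z,t)$. Since $C$ is convex and admissible for $\hat A$, it is admissible for $\hat R$. Dropping the coordinate $e$ therefore turns $\hat R$ into a tube $R\subset A$ on $[t,s]$.

Let $\hat y=(y,e(y,s))\in\hat R(s)$. The vector $(\hat y-\hat z)/(s-t)$ is within $\kappa$ of $C$ but, by (4), not within $\kappa$ of $C'$. So it is within $2\omega$ of $(v_0,m_0)$. It follows that $\operatorname{diam}R(s)\le\theta(s-t)$, so $((z,t),(y,s))$ is a $\theta$-link. It also follows that
$$e(y,s)-e(z,t)\le(m_0+2\omega)(s-t)<0.$$
This contradicts (3) and proves the claim.

Now apply (2) to $\hat A$ and $C$ between the times $a$ and $b$. The last coordinate is nonnegative on $C$ and zero on $\hat A(b)$. Hence $e(z_0,a)=0$. □

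**Proposition 1.** *Let $G$ be a tube on $[0,T]$, $z_0\in G(0)$ and $\delta>0$. There are $\ell<T+\delta$ and a $1$-Lipschitz curve $c:[0,\ell]\to Z\times\mathbb R$ from $(z_0,0)$ to a point of $G(T)\times\{T\}$ such that $\{\sigma:c(\sigma)\notin G\}$ has measure less than $\delta$.*

*Proof.* Take a summable sequence $1\ge\theta_1\ge\theta_2\ge\dots>0$. By Lemma 3, there is a $\theta_1$-chain from $(z_0,0)$ to $G(T)\times\{T\}$ with defect less than $\theta_1$. Its links have total duration at most $T+\theta_1$. Hence its length $\ell_1$ is at most $(1+\theta_1)(T+\theta_1)+\theta_1$. Let $c_1$ be the corresponding polygonal curve, parametrized by arc length on $[0,\ell_1]$.

Suppose that $c_k$ traverses a $\theta_k$-chain. Consider one of its links, from $(z,t)$ to $(z',s)$, with tube $R$ and duration $h$. Lemma 3 gives a $\theta_{k+1}$-chain in $R$ from $(z,t)$ to $R(s)\times\{s\}$ with defect less than $\theta_kh$. Append the jump to $(z',s)$. The resulting chain has defect at most $2\theta_kh$, so its links have total duration at most $(1+2\theta_k)h$. Its length is thus at most
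$$(1+\theta_k)(1+2\theta_k)h+2\theta_kh\le(1+7\theta_k)h.$$
Let $c_{k+1}$ traverse this chain at constant speed on the parameter interval of the link. Do this for every link, and leave the jumps unchanged.

Every $c_k$ has speed between $1$ and $Q:=\prod_j(1+7\theta_j)$. In particular, each link interval of $c_k$ has length at most $2\theta_k$. For $m\ge k$, the curves $c_m$ and $c_k$ agree outside these intervals and at their endpoints. So $(c_k)$ converges uniformly to a $Q$-Lipschitz curve $c$.

If $\sigma$ lies in a link interval of every $c_k$, then $\operatorname{dist}(c(\sigma),G)\le2Q\theta_k$ for all $k$, and so $c(\sigma)\in G$. The remaining parameters lie in jump intervals, whose total measure is at most $\theta_1+2Q\ell_1\sum_k\theta_k$. Multiply the parameter by $Q$ and take $\sum_k\theta_k$ sufficiently small. □

As a first consequence, the classical slope condition yields an approximate descent curve, and not only a distance estimate.

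**Corollary 1.** *Let $X$ be reflexive, $f$ proper and l.s.c., and $|\nabla f|>\mu^{-1}>0$ on $f^{-1}(0,\epsilon)$. For $x\in f^{-1}(0,\epsilon)$ and $\delta>0$ there are $\ell<f(x)+\delta$ and a $\mu$-Lipschitz curve $\gamma:[0,\ell]\to X$ from $x$ to $S$ such that $f(\gamma(s))\le f(x)-s+\delta$ outside a set of measure less than $\delta$.*

*Proof.* Give $Z:=X$ the norm $\|\cdot\|/\mu$, and put $T:=f(x)$ and
$$G:=\{(y,t)\in Z\times[0,T]:f(y)\le T-t\}.$$
Let $(y,t)\in G$ with $t<T$. If $f(y)<T-t$, we can increase $t$ with $y$ fixed. If equality holds, the slope condition supplies the points required in Lemma 1 with $L=1$. Thus $G$ is a tube. The curve $(\gamma,\tau)$ from Proposition 1 satisfies $\tau(s)\ge T-(\ell-s)\ge s-\delta$, and the result follows. □

## 3. Error bounds for nonconvex functions

**Theorem 1.** *Let $X$ be a reflexive Banach space, $f:X\to(-\infty,+\infty]$ a proper l.s.c. function, $w$ an l.s.c. weight and $E\subset X$ a purely unrectifiable set. Let $0<\epsilon\le+\infty$ and $f^{-1}(-\infty,\epsilon)\ne\emptyset$. Suppose that each $x\in f^{-1}(0,\epsilon)$ satisfies at least one of the following conditions:*

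(a) *there is $x'\in X$ with $0<d_w(x,x')\le f(x)-f(x')_+$;*

(b) $|\nabla f|(x)\ge w(x)$;

(c) *$x\in E$ and $|\nabla f|(x)>0$.*

*Then $S$ is nonempty and*
$$d_w(x,S)\le f(x)_+\qquad\forall x\in f^{-1}(-\infty,\epsilon).\tag{5}$$

The proof needs a lemma and two propositions. We first record some elementary properties of a weight $w$.

If $w\ge\alpha$ on $B(x,\rho)$, then $d_w(x,y)\ge\alpha\min\{\|x-y\|,\rho\}$ for all $y$. If $w\le b$ on the segment $[x,y]$, then $d_w(x,y)\le b\|x-y\|$. In particular, $d_w$ induces the norm topology.

If $d_w(x,y)<\ell$, parametrization by weighted length gives a curve $[0,\ell]\to X$ from $x$ to $y$ that is $1$-Lipschitz for $d_w$. For $g:=d_w(x_0,\cdot)$ and a Lipschitz curve $\xi$, the function $g\circ\xi$ is Lipschitz and
$$|(g\circ\xi)'|\le w(\xi)|\xi'|\quad\text{a.e.}\tag{6}$$

For a proper l.s.c. function $F:X\to[0,+\infty]$ and $\kappa>0$, put
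$$M_\kappa=M_\kappa(F,w):=\{x:\ F(x)\le F(y)+\kappa d_w(x,y)\ \ \forall y\in X\}.$$
These sets are closed and increase with $\kappa$. On $M_\kappa$ the function $F$ is finite and $\kappa$-Lipschitz for $d_w$. By Ekeland's principle,
$$\text{each }x\in\operatorname{dom}F\text{ admits }y\in M_\kappa\text{ with }F(y)+\kappa d_w(x,y)\le F(x).\tag{7}$$

The following fact is well known, and holds in every Banach space.

**Lemma 4.** *If $P$ is a purely unrectifiable Borel set and $\xi$ is a Lipschitz curve, then $|\xi'|=0$ a.e. on $\xi^{-1}(P)$.*

*Proof.* The parameters at which the speed is positive are covered by the closed sets
$$J_k:=\{s:\|\xi(t)-\xi(s)\|\ge|t-s|/k\text{ whenever }|t-s|<1/k\}.$$
If $J_k\cap\xi^{-1}(P)$ had positive measure, it would contain a compact set of positive measure and diameter less than $1/k$. On that set $\xi$ would be bi-Lipschitz. □

**Proposition 2.** *Let $X$ be reflexive, $F:X\to[0,+\infty]$ proper and l.s.c., and $w$ a weight. Let $0<\kappa<\kappa'$, $x_0\in M_\kappa$ and $N:=M_{\kappa'}\cap B(x_0,r)$. Suppose that $w\ge\alpha>0$ on $B(x_0,r)$, and that $\{x\in N:w(x)>\alpha_0\}$ is purely unrectifiable for some $\alpha_0\in[0,\alpha]$. Then*
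$$\inf_N|\nabla F|\le\kappa\alpha_0.$$

*Proof.* Suppose not. After decreasing $r$, we may assume that $\alpha\le w\le b$ on $B(x_0,3r)$. Then $d_w(x,y)\ge\alpha\|x-y\|$ for $x,y\in B(x_0,r)$. Fix $\kappa_1\in(\kappa,\kappa')$, and then $\eta$ such that
$$\kappa\alpha_0<\eta\le\kappa_1\alpha,\qquad|\nabla F|>\eta\ \text{ on }N.$$
Write $M:=M_{\kappa'}$ and $t(x):=F(x_0)-F(x)$. Call a pair $(x,y)\in M\times M$ *steep* if $\kappa_1d_w(x,y)<t(y)-t(x)$.

*Step 1. If $x\in N$ is not the first member of a steep pair, then there are $y_n\in M\setminus\{x\}$ with $y_n\to x$ and $\eta\|y_n-x\|\le t(y_n)-t(x)$.*

Choose $z_n\to x$, $z_n\ne x$, with $F(x)-F(z_n)\ge\eta\|x-z_n\|$. By (7), there are $y_n\in M$ with $F(z_n)-F(y_n)\ge\kappa'd_w(z_n,y_n)$. Then $F(y_n)<F(x)$. Since $(x,y_n)$ is not steep,
$$\kappa'd_w(z_n,y_n)\le F(x)-F(y_n)\le\kappa_1d_w(x,z_n)+\kappa_1d_w(z_n,y_n).$$
Hence $y_n\to x$. For large $n$,
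$$F(x)-F(y_n)\ge\eta\|x-z_n\|+\kappa'\alpha\|z_n-y_n\|\ge\eta\|x-y_n\|.$$

*Step 2. Construction of a tube.* Fix $0<T<\eta r$, and put
$$K:=\{(x,t)\in X\times[0,T]:\eta\|x-x_0\|\le t\},\qquad M^0:=\{x\in M:(x,t(x))\in K\}.$$
Then $M^0$ is a closed subset of $N$. Let $I$ be the set of steep pairs $i=(x,y)$ with $x\in M^0$. For each of them choose a curve $p_i:[t(x),t(y)]\to X$ from $x$ to $y$ with
$$\kappa_1d_w(p_i(s),p_i(s'))\le|s-s'|.\tag{8}$$
While $p_i$ remains in $B(x_0,r)$, (8) gives $\eta\|p_i(s)-p_i(s')\|\le|s-s'|$. Since $T<\eta r$, this estimate and the inclusion $(p_i(s),s)\in K$ persist for all parameters not exceeding $T$.

We separate these curves by lifting them in orthogonal directions. Let $Z:=X\times\ell_2(I)$, with the norm $\max\{\eta\|x\|,\|u\|\}$. This space is reflexive. Let $(e_i)$ be the standard basis of $\ell_2(I)$. Let $G\subset Z\times[0,T]$ consist of the *base points* $(x,0,t(x))$, $x\in M^0$, and the *arcs*
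$$A_i:=\{(p_i(s),h_i(s)e_i,s):\ t(x)\le s\le\min\{t(y),T\}\},$$
where $i=(x,y)\in I$ and $h_i(s):=\min\{s-t(x),t(y)-s\}$. Points of an arc with $h_i(s)=0$ are base points.

The set $G$ is closed. Indeed, the set of base points is closed and each arc is compact. Suppose that points of pairwise distinct arcs converge to $(z,u,s)$. Their heights $h_i$ tend to zero by orthogonality, so $u=0$. By (8), there are endpoints $y_n\in M$ of the corresponding curves with $y_n\to z$ and $t(y_n)\to s$. Thus $z\in M$, $t(z)=s$ and $(z,s)\in K$. The limit is therefore a base point.

The hypothesis of Lemma 1 holds for $G$ with $L=1$. From a point of positive height we move along its arc. From a base point we enter an arc or use Step 1. Hence $G$ is a tube.

*Step 3. The contradiction.* Let $0<\delta<\eta r-T$. Let $(\xi,u,\tau):[0,\ell]\to Z\times\mathbb R$ be the curve given by Proposition 1, starting from $(x_0,0,0)$. Then $|\xi'|\le1/\eta$, and $\xi$ stays in $B(x_0,r)$. Put $g:=d_w(x_0,\cdot)$. We estimate $(g\circ\xi)'$ on three sets of parameters.

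- Where the curve is at a base point, (6) and Lemma 4 give $|(g\circ\xi)'|\le\alpha_0/\eta$ a.e.
- Suppose that the curve is at a point of $A_i$ with $u(\sigma)\ne0$. All nearby points of $G$ lie in the same arc. The closed set of parameters mapped into $G$ has only countably many isolated points. Hence (8) gives $|(g\circ\xi)'|\le1/\kappa_1$ at almost every such $\sigma$.
- On the remaining set, which has measure less than $\delta$, we have $|(g\circ\xi)'|\le b/\eta$ a.e.

With $c:=\max\{\alpha_0/\eta,1/\kappa_1\}<1/\kappa$, we obtain
$$g(\xi(\ell))\le cT+(c+b/\eta)\delta.$$
If the curve ends at a base point, put $y:=\xi(\ell)$. Otherwise it ends on an arc $A_i$, and we let $y$ be the second member of $i$. In both cases $t(y)\ge T$ and, by (8),
$$g(y)\le c\,t(y)+(c+b/\eta)\delta.$$
But $t(y)\le\kappa g(y)$, because $x_0\in M_\kappa$. Therefore $(1-\kappa c)T\le\kappa(c+b/\eta)\delta$, which is false for small $\delta$. □

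For $w\equiv1$ and $\alpha_0=0$, Proposition 2 produces points of arbitrarily small slope. We next obtain a point of slope zero. As usual, $\psi_U$ denotes the indicator function of $U$.

**Proposition 3.** *Let $X$ be reflexive, $F:X\to[0,+\infty]$ proper and l.s.c., $0<\lambda<\Lambda$ and $x_0\in M_\lambda(F,1)$. If $M_\Lambda(F,1)\cap B(x_0,r)$ is purely unrectifiable, then it contains a point $z$ with $|\nabla F|(z)=0$.*

*Proof.* Put $\lambda_j:=2^{-j}\Lambda$, $U_0:=X$ and $\kappa_0:=\lambda/\Lambda$. For $k\geq1$ we construct numbers $\kappa_k<1$ and closed balls $U_k\subset B(x_0,r)\cap\operatorname{int}U_{k-1}$, with centers $x_k$ and radii less than $1/k$, such that
$$F(x_k)\le F(y)+\kappa_k\lambda_j\|x_k-y\|\qquad\forall y\in U_j,\ 0\le j\le k.\tag{9}$$
Inequality (9) holds for $k=0$. Assume it for $k$, and fix $\kappa'\in(\kappa_k,1)$. Choose $c>0$ with $B(x_k,c)\subset U_k\cap B(x_0,r)$, and then $\rho\in(0,c)$ with $2\rho\le(\kappa'-\kappa_k)(c-\rho)$. Put
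$$N:=M_{\kappa'\lambda_k}(F+\psi_{U_k},1)\cap B(x_k,\rho).$$
Every $x\in N$ satisfies (9) with $x$ and $\kappa'$ in place of $x_k$ and $\kappa_k$. This is clear for $y\in U_k$. For $y\in U_j\setminus U_k$ we have $\|x-y\|\ge c-\rho$, and so
$$F(x)\le F(x_k)+\lambda_j\rho\le F(y)+\kappa_k\lambda_j\|x-y\|+2\lambda_j\rho\le F(y)+\kappa'\lambda_j\|x-y\|.$$
The case $j=0$ shows that $N\subset M_\Lambda(F,1)\cap B(x_0,r)$. Hence $N$ is purely unrectifiable.

Since $x_k\in M_{\kappa_k\lambda_k}(F+\psi_{U_k},1)$, Proposition 2 gives $x_{k+1}\in N$ with $|\nabla F|(x_{k+1})<\lambda_{k+1}/2$. Take a sufficiently small closed ball $U_{k+1}$ centered at $x_{k+1}$, and put $\kappa_{k+1}:=\max\{\kappa',1/2\}$. Then (9) holds for $k+1$.

The points $x_k$ converge to some $z\in B(x_0,r)$, which is interior to every $U_j$. By (9) and lower semicontinuity, $F(z)\le F(y)+\lambda_j\|z-y\|$ for all $j$ and all $y\in U_j$. Thus $z\in M_\Lambda(F,1)$ and $|\nabla F|(z)=0$. □

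*Proof of Theorem 1.* For $q\in(0,1)$, put
$$w_q(x):=\max\{q^n:n\in\mathbb Z,\ q^n<w(x)\}.$$
This is an l.s.c. weight with $qw\le w_q\le w$, and the hypotheses hold for it. Estimate (5) for all $w_q$ implies (5) for $w$. We may therefore assume that $w$ takes locally only finitely many values.

Put $F:=f_+$ and $\Omega:=f^{-1}(0,\epsilon)$. By lower semicontinuity, $|\nabla F|=|\nabla f|$ on $\Omega$. Let
$$\mathcal M:=\Omega\cap\bigcup_{0<\kappa<1}M_\kappa(F,w).$$
No point of $\mathcal M$ satisfies (a).

Suppose that (5) fails at $x$, where $d_w(x,\emptyset)=+\infty$. Choose $\kappa<1$ with $\kappa d_w(x,S)>F(x)$. The point $y$ given by (7) satisfies $d_w(x,y)<d_w(x,S)$ and $F(y)<\epsilon$, so $y\in\mathcal M$. It is therefore enough to prove that $\mathcal M$ is empty.

We first show that
$$|\nabla F|(x)\ge w(x)\qquad\forall x\in\mathcal M.\tag{10}$$
Otherwise there are $\kappa<1$, $x\in\Omega\cap M_\kappa(F,w)$ and numbers with
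$$|\nabla F|(x)<\lambda<\Lambda<\alpha<w(x).$$
Choose $r>0$ such that $w\ge\alpha$ on $B(x,3r)$ and $x\in M_\lambda(F+\psi_U,1)$, where $U$ is the closure of $B(x,r)$. Fix $\kappa'$ with $\max\{\kappa,\Lambda/\alpha\}<\kappa'<1$. For $0<\rho<r$, put
$$N_\rho:=M_\Lambda(F+\psi_U,1)\cap B(x,\rho).$$

Let $z\in N_\rho$. Then $|F(z)-F(x)|\le\Lambda\rho$. For $y\in U$,
$$F(z)\le F(y)+\Lambda\|z-y\|\le F(y)+\kappa'd_w(z,y).$$
For $y\notin U$ we have $d_w(z,y)\ge\alpha(r-\rho)$, and so
$$F(z)\le F(y)+\kappa d_w(z,y)+\kappa d_w(x,z)+\Lambda\rho\le F(y)+\kappa'd_w(z,y),$$
provided that $\rho$ is small, independently of $z$ and $y$. Thus $N_\rho\subset\mathcal M$ for small $\rho$, and (a) fails on $N_\rho$. Condition (b) also fails there, because $|\nabla F|\le\Lambda<w$. Hence (c) holds on $N_\rho$. So $N_\rho$ is purely unrectifiable and contains no point of slope zero. This contradicts Proposition 3 applied to $F+\psi_U$, and proves (10).

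Now suppose that $\mathcal M\ne\emptyset$. Take an open ball $V$ that meets $\mathcal M$ and on which $w$ takes finitely many values. Let $x_0$ maximize $w$ over $\mathcal M\cap V$, and put $\alpha:=w(x_0)$. Choose $\kappa<\kappa'<1$ with $x_0\in M_\kappa(F,w)$. For small $r$ we have $B(x_0,r)\subset V$, and $w\ge\alpha$ on $B(x_0,r)$ by lower semicontinuity. Since $F$ is continuous on $M_{\kappa'}(F,w)$, we also have
$$N:=M_{\kappa'}(F,w)\cap B(x_0,r)\subset\mathcal M\cap V.$$
Hence $w=\alpha$ on $N$. Proposition 2 with $\alpha_0=\alpha$ gives $\inf_N|\nabla F|\le\kappa\alpha<\alpha$, contrary to (10). □

The constant weight $w\equiv\mu^{-1}$ gives the following extension of [17, Theorems 3 and 4] and of the slope criterion of [3] in reflexive spaces. Recall that the lower Dini derivative $f^-(x;h):=\liminf_{t\downarrow0}[f(x+th)-f(x)]/t$ satisfies $|\nabla f|(x)\ge-f^-(x;h)$ when $\|h\|=1$.

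**Corollary 2.** *Let $X$, $f$, $E$ and $\epsilon$ be as in Theorem 1, and let $\mu>0$. Suppose that $|\nabla f|>0$ on $f^{-1}(0,\epsilon)\cap E$. Suppose also that each $x\in f^{-1}(0,\epsilon)\setminus E$ either satisfies (1) for some $x'\in f^{-1}[0,\epsilon)$ or satisfies $|\nabla f|(x)\ge\mu^{-1}$. Then $S\neq\emptyset$ and $d_S\le\mu f_+$ on $f^{-1}(-\infty,\epsilon)$.*

If the slope has a uniform positive lower bound on the exceptional set, however small, then that set may be any Borel set.

**Theorem 2.** *Let $X$ be reflexive, $f$ proper and l.s.c., $f^{-1}(-\infty,\epsilon)\ne\emptyset$, $E\subset X$ a Borel set and $0<\mu\le\nu<+\infty$. Put $w:=\nu^{-1}$ on $E$ and $w:=\mu^{-1}$ off $E$. If $|\nabla f|\ge w$ on $f^{-1}(0,\epsilon)$, then $S\ne\emptyset$ and (5) holds.*

*In particular, let $f(x)<\epsilon$ and $c>0$. If every Lipschitz curve from $x$ to $S$ has length at least $c\,d_S(x)$ outside $E$, then $d_S(x)\le(\mu/c)f(x)_+$, whatever the value of $\nu$.*

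*Proof.* If (5) fails, then (7) gives, as above, $\kappa<1$ and $x_0\in M_\kappa(f_+,w)\cap f^{-1}(0,\epsilon)$. Take $\kappa'\in(\kappa,1)$, and take $r$ so small that
$$N:=M_{\kappa'}(f_+,w)\cap B(x_0,r)\subset f^{-1}(0,\epsilon).$$
Since $d_w(x,y)\le\|x-y\|/\mu$, we have $|\nabla f|\le\kappa'/\mu$ on $N$. Hence $N\subset E$. Proposition 2 with $\alpha=\alpha_0=\nu^{-1}$ gives $\inf_N|\nabla f|\le\kappa/\nu$, a contradiction. The last assertion follows from the definition of $d_w$. □

## 4. Sharpness of the results

**Remark 1.** Estimate (5) is attained for every l.s.c. weight $w$ and every nonempty closed set $S$. Indeed, $f:=d_w(\cdot,S)$ is continuous and has zero set $S$. Let $x\notin S$ and $\alpha<w(x)$. Every curve from $x$ to $S$ crosses all small spheres about $x$, so
$$f(x)\ge\alpha\rho+\inf_{\|y-x\|=\rho}f(y)$$
for small $\rho$. Hence $|\nabla f|(x)\ge w(x)$. In a reflexive space, $d_w(\cdot,S)$ is therefore the least nonnegative l.s.c. function with zero set $S$ whose slope is at least $w$ on the rest of its domain.

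**Theorem 3.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *Theorem 1 holds in $X$ for Lipschitz $f$, two-valued l.s.c. weights and $E=\emptyset$;*

(iii) *Theorem 1 holds in $X$ for Lipschitz $f$, constant weights and closed purely unrectifiable $E$.*

*Proof.* By Theorem 1, (i) implies (ii) and (iii). Conversely, let $X$ be nonreflexive, and take $\varphi\in X^*$ with $\|\varphi\|=1$. The set $\{x:\|x\|\le2,\ \varphi(x)=1\}$ is weakly closed. It is not weakly compact, since it contains a translate of a ball of $\ker\varphi$. A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Let $(x_n)$ be a basic sequence in our set, $Y$ its closed linear span, and $(a_n)$ its coefficient functionals. Put
$$E:=\{x\in Y:\ a_n(x)\in2^{-n}\mathbb Z\ \ \forall n\}.$$

This closed set is purely unrectifiable. Suppose that $\gamma:P\to E$ is bi-Lipschitz, with $P\subset\mathbb R$ compact and of positive measure. Extend $\gamma$ affinely across the gaps of $P$ to an $L$-Lipschitz curve in $Y$. Let $R_n$ be the tail projections of the basis, and let $\zeta\in X^*$.

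The functions $\zeta\circ R_n\circ\gamma$ are uniformly Lipschitz and tend uniformly to $0$. So their derivatives tend weak* to $0$ in $L^\infty$. Each $a_k\circ\gamma$ takes countably many values on $P$, and hence has derivative $0$ a.e. on $P$. Thus $(\zeta\circ R_n\circ\gamma)'=(\zeta\circ\gamma)'$ a.e. on $P$ for every $n$. It follows that $(\zeta\circ\gamma)'=0$ a.e. on $P$. Since $\zeta$ is arbitrary,
$$\|\gamma(t)-\gamma(s)\|\le L\operatorname{meas}([s,t]\setminus P)\qquad(s<t).$$
At a density point of $P$ this contradicts the bi-Lipschitz property.

Now put $f:=\varphi_++4d_E$. Then $S=\{x\in E:\varphi(x)\le0\}$. Off $E$ the function $d_E$ has slope $1$, so $|\nabla f|\ge3$ there. At $x\in E\setminus S$, the points $x-2^{-n}x_n\in E$ show that $|\nabla f|(x)\ge1/2$. However, $f(x_1)=1$ and $d_S(x_1)\ge1$. So (iii) fails with $w\equiv3$.

Finally, let $w:=1/2$ on $E$ and $w:=3$ off $E$. This is an l.s.c. weight, and (b) holds everywhere outside $S$. By Lemma 4, $d_w(x,y)=3\|x-y\|$. So (ii) fails as well. □

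The first example shows that, in a reflexive space, the purely unrectifiable sets are exactly the sets $E$ for which Corollary 2 is true.

**Example 1.** Let $E$ contain a curve fragment. After reparametrizing and restricting it, we have a bi-Lipschitz, $1$-Lipschitz map $\gamma:P\to E$. Here $P\subset[0,b]$ is compact, $0,b\in P$, $b\le1$, and $P$ has right density $1$ at $0$. Extend $\gamma$ affinely across the gaps. Let $\omega(u):=u$ on $P$ and $\omega(u):=1$ off $P$, and put
$$\chi(s):=\int_0^s\omega(u)\,du,\qquad f(x):=\min_{0\le s\le b}\{\chi(s)+\|x-\gamma(s)\|\}.$$
Then $f$ is $1$-Lipschitz and $S=\{\gamma(0)\}$.

Let $x\notin S$, and let $s$ attain the minimum. If $x\ne\gamma(s)$, moving toward $\gamma(s)$ gives $|\nabla f|(x)\ge1$. If $x=\gamma(s)$, then $s>0$, and for $s'<s$,
$$f(x)-f(\gamma(s'))\ge\chi(s)-\chi(s')>0,\qquad0<\|x-\gamma(s')\|\le s-s'.$$
Hence $|\nabla f|(x)\ge s>0$, and $|\nabla f|(x)\ge1$ if $s\notin P$.

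So the slope conditions of Corollary 2 hold with $\mu=1$. But as $s\to0$ in $P$, we have $f(\gamma(s))\le\chi(s)=o(s)$, while $d_S(\gamma(s))/s$ stays bounded away from $0$. Thus $f$ has no local error bound with any constant.

The second example shows that lower semicontinuity of $w$ cannot be dropped from Theorem 1, and that Theorem 2 does not extend to Borel weights with three values.

**Example 2.** In the Euclidean plane, let $K$ be the union of $J:=[0,1]\times\{0\}$ and the segments
$$\{(k2^{-n}+4t,\ t):0\le t\le2^{-n}\},\qquad n\ge1,\ 0\le k\le2^n.$$
The set $K$ is closed. Put $f(x,y):=x-3y+\psi_K(x,y)$, so that $S=\{(0,0)\}$. Let $w:=2$ on $J$, $w:=1/5$ on $K\setminus J$, and $w:=9$ off $K$.

On $K\setminus J$, moving down a segment gives slope at least $1/\sqrt{17}>1/5$. At $(s,0)$ with $0<s\le1$, choose for large $n$ an integer $k$ with $4\le2^ns-k<5$. The tip of the corresponding segment is within $\sqrt2\,2^{-n}$ of $(s,0)$, and $f$ is at most $s-3\cdot2^{-n}$ there. So the slope is at least $3/\sqrt2>2$. Hence (b) holds on $f^{-1}(0,+\infty)$.

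On the other hand, $g(x,y):=2x-8y$ is $9$-Lipschitz, is $2$-Lipschitz on $J$, and takes countably many values on $K\setminus J$. Thus $|(g\circ\gamma)'|\le w(\gamma)|\gamma'|$ a.e. for every Lipschitz curve $\gamma$. Consequently
$$d_w((1,0),S)\ge2>1=f(1,0).$$

## 5. Error bounds with exponents

For $\beta>0$ and $0<f(x)<+\infty$, the function $\beta^{-1}(f_+)^\beta$ has slope $f(x)^{\beta-1}|\nabla f|(x)$ at $x$; see [6, Lemma 2.3]. Applying Theorem 1 to this function extends, in reflexive spaces, the Banach space part of [17, Theorem 6].

**Theorem 4.** *Let $X$, $f$, $w$, $E$ and $\epsilon$ be as in Theorem 1, and let $\beta>0$. Suppose that $|\nabla f|\ge wf^{1-\beta}$ on $f^{-1}(0,\epsilon)\setminus E$ and that $|\nabla f|>0$ on $f^{-1}(0,\epsilon)\cap E$. Then $S\ne\emptyset$ and*
$$d_w(x,S)\le\beta^{-1}[f(x)_+]^\beta\qquad\forall x\in f^{-1}(-\infty,\epsilon).$$

## 6. Error bounds for l.s.c. convex functions

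Let $f$ be a proper l.s.c. convex function on a Banach space, with $S\neq\emptyset$. Wu and Ye [17, Theorem 7] showed that the estimate $d_S\le\mu f_+$ holds on $X$ as soon as it holds on some $f^{-1}(0,\epsilon)$. They also showed that it is equivalent to $\|\xi\|\ge\mu^{-1}$ for all $\xi\in\partial f(x)$ and all $x\in f^{-1}(0,+\infty)$. In a reflexive space, a purely unrectifiable set can be left out of this test, with no condition imposed on that set.

**Theorem 5.** *Let $X$ be reflexive, $f$ a proper l.s.c. convex function with $S\neq\emptyset$, and $\mu>0$. The following are equivalent:*

(i) *$d_S(x)\le\mu f(x)_+$ for each $x\in X$;*

(ii) *for some $0<\epsilon<+\infty$, the set of points $x\in f^{-1}(0,\epsilon)$ having a subgradient of norm less than $\mu^{-1}$ is purely unrectifiable.*

*Proof.* Under (i), the set in (ii) is empty by [17, Theorem 7]. Conversely, call this set $E$ and assume (ii). For convex $f$ we have $|\nabla f|(x)=\operatorname{dist}(0,\partial f(x))$ [6, Lemma 2.2]. So $|\nabla f|\ge\mu^{-1}$ on $f^{-1}(0,\epsilon)\setminus E$. Moving toward a point of $S$ shows, by convexity, that $|\nabla f|>0$ on all of $f^{-1}(0,\epsilon)$. Corollary 2 gives the estimate on $f^{-1}(-\infty,\epsilon)$, and [17, Theorem 7] extends it to $X$. □
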